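# A Sharp Crest Factor Threshold for Bounded Similarity Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded Similarity Matching (BSM) is the optimization problem from which Erdogan and Pehlevan derived a neural network with local learning rules for separating bounded sources. Their theorem states that, for whitened mixtures, its global optima are perfect separators whenever the samples contain all corners of the source domain. We show that this statement needs a further hypothesis, and we determine that hypothesis exactly. Under the same assumptions, and for any number $d\ge2$ of sources, all global optima separate if and only if the ratio of the largest to the smallest source crest factor is below
$$\rho=1+\sqrt3+\sqrt{3+2\sqrt3}=5.2745\ldots$$
Above $\rho$, no global optimum separates. The main step is a sharp, dimension-free inequality for orthogonal matrices. We also show that if the exponent $2$ in the BSM cost is replaced by $p$, the admissible ratio grows like $1/(p-1)$ as $p\downarrow1$, uniformly in $d$.

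***Index Terms***— Blind Source Separation, Bounded Component Analysis, Similarity Matching, Crest Factor, Orthogonal Matrices.

## 1. Introduction

A learning rule derived from an optimization problem inherits the preferences of that problem. For a source separation network, it is therefore important to know which sources make the underlying cost prefer separated outputs to mixed ones.

Boundedness has long been used for separation, through minimum peak and minimum range criteria [1, 2] and through Bounded Component Analysis [3, 4]. For uncorrelated sources and orthogonal separators, Erdogan [5] showed that the global minimizers of the total output range are perfect separators.

Building on nonnegative similarity matching [6], Erdogan and Pehlevan [7] introduced BSM. It minimizes the sum of the squared weights of an inner product, and this quadratic cost produces the leak in the gain update of their network. Theorem 1 of [7] asserts separation for arbitrary source bounds. Its proof, however, has $D_{ii}$ in place of $D_{ii}^{1/2}$ from equation (20) onward, so it establishes the claim for the *sum* of the weights. Later work on weighted similarity matching [8] and on identifiability [9] uses determinant criteria. To our knowledge, the range of validity of the quadratic cost has not been determined.

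We determine it here, in the setting of [7]. First, a two-source example shows that the theorem fails once the ratio of the crest factors (peak-to-RMS values) reaches $\rho$, about $14.4$ dB. Second, and this is the main result, we prove a matching lower bound on the cost in every dimension: no mixture of any number of sources defeats BSM at a smaller ratio. Thus BSM separates a family of sources exactly when it separates each pair of them. We then give consequences for the relaxed cost behind the network and for other exponents.

## 2. BBSS Setting

We use the blind bounded source separation (BBSS) model of [7].

- There are $d\ge2$ uncorrelated sources. After centering and scaling to unit variance, they are denoted by $\bar{\mathbf s}_t$ and satisfy $-\mathbf b\le\bar{\mathbf s}_t\le\mathbf b$. The unknown number $b_j\ge1$ is the crest factor of source $j$. We write
$$R=b_{\max}/b_{\min}.$$

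- The whitened mixtures are $\mathbf x_t=\boldsymbol\Theta\bar{\mathbf s}_t$, with $\boldsymbol\Theta$ orthogonal. The matrices $\mathbf X$ and $\bar{\mathbf S}$ hold finitely many samples in their columns.

- *Corner condition:* the samples include all $2^d$ points $(\pm b_1,\dots,\pm b_d)$.

The BSM problem is
$$\min_{\mathbf Y,\mathbf D}\ \sum_{i=1}^dD_{ii}^2\quad\text{subject to}\quad\mathbf X^\top\mathbf X=\mathbf Y^\top\mathbf D\mathbf Y,\quad-\mathbf 1\le\mathbf Y\le\mathbf 1,$$
where $\mathbf D$ is a $d\times d$ diagonal matrix with positive diagonal.

## 3. The Exact Range of Validity of BSM

The equality constraint says that $\mathbf D^{1/2}\mathbf Y$ and $\bar{\mathbf S}$ have the same Gram matrix. Equivalently, $\mathbf D^{1/2}\mathbf Y=\mathbf G\bar{\mathbf S}$ for an orthogonal $\mathbf G$, which is unique because $\bar{\mathbf S}$ has rank $d$. By the corner condition, the bound on $\mathbf Y$ is equivalent to
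$$D_{ii}^{1/2}\ \ge\ w_i(\mathbf G):=\sum_j|G_{ij}|\,b_j,\qquad i=1,\dots,d.\tag{1}$$
Hence BSM minimizes $\sum_iw_i(\mathbf G)^4$ over the orthogonal group.

We call a feasible point *separating* if $\mathbf G$ is a signed permutation. It is a *perfect separator* if, in addition, equality holds in (1). Perfect separators have cost $\sum_jb_j^4$.

Consider instead rotating the two sources with extreme crest factors by $45^\circ$ and leaving the others unchanged. Both new outputs have peak $(b_{\max}+b_{\min})/\sqrt2$, so the cost changes by
$$\frac{(b_{\max}+b_{\min})^4}{2}-b_{\max}^4-b_{\min}^4=-\frac{b_{\min}^4R^2}{2}\Big[\big(R+R^{-1}-2\big)^2-12\Big].\tag{2}$$
This vanishes at $R=\rho$ and is negative for $R>\rho$.

A fourth-power cost rewards spreading a large peak over many outputs, so one might expect the threshold to decrease as $d$ grows. It does not.

**Theorem 1.** *In the setting of Section 2, the following hold for every $d\ge2$.*

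1. *If $R<\rho$, the global optima of BSM are exactly the perfect separators.*
2. *If $R=\rho$, the perfect separators are global optima, and so are some nonseparating points.*
3. *If $R>\rho$, no global optimum is separating.*

*Moreover, if $R\le\rho$, every orthogonal $\mathbf G$ satisfies*
$$\sum_iw_i(\mathbf G)^4-\sum_jb_j^4\ \ge\ \theta\sum_i\big(\|\mathbf G_{i,:}\|_1^4-1\big),\qquad\theta=\frac{\rho^4b_{\min}^4-b_{\max}^4}{\rho^4-1}.\tag{3}$$

*Proof.* See Appendix A. ∎

Inequality (3) also controls approximate optima. The interference-to-signal ratio of output $i$ is $\mathrm{ISR}_i=\|\mathbf G_{i,:}\|_\infty^{-2}-1$. Unit vectors satisfy $\|\mathbf g\|_1\|\mathbf g\|_\infty\ge1$, so the excess cost is at least $2\theta\sum_i\mathrm{ISR}_i$.

Geometrically, suppose that a rectangular box whose sides differ by a factor of at most $\rho$ fits inside another box. Then the sum of the fourth powers of its sides is at most that of the outer box. The constant $\rho$ is optimal in every dimension $d\ge2$.

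## 4. Consequences for Adaptive BSM

The network of [7] is derived from the relaxation
$$J_\alpha(\mathbf Y,\mathbf D)=\kappa^{-2}\big\|\boldsymbol\Gamma(\mathbf X^\top\mathbf X-\mathbf Y^\top\mathbf D\mathbf Y)\boldsymbol\Gamma\big\|_F^2+2\alpha\sum_iD_{ii}^2 .$$
Here $\boldsymbol\Gamma$ is a positive diagonal matrix of forgetting weights, $\kappa>0$, and $\alpha>0$ sets the leak. We minimize over $-\mathbf 1\le\mathbf Y\le\mathbf 1$ and diagonal $\mathbf D\ge0$.

**Corollary 1.** *Fix $\boldsymbol\Gamma$, $\kappa$ and data as in Section 2, and let $\alpha\downarrow0$. If $R<\rho$, the global minimizers of $J_\alpha$ approach the set of perfect separators. If $R>\rho$, their outputs $\mathbf D^{1/2}\mathbf Y$ eventually stay a fixed positive distance from every signed row permutation of $\bar{\mathbf S}$.*

*Proof.* Let $V$ be the optimal value of BSM. A minimizer has $J_\alpha\le2\alpha V$, so $\sum_iD_{ii}^2\le V$ and the matching error tends to zero. The minimizers thus lie in a compact set. Every limit point satisfies the equality constraint, which forces $\mathbf D>0$ by rank, and is therefore a BSM optimum. Apply Theorem 1. ∎

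The corollary concerns global minimizers only. We make no claim about the trajectories of the online algorithm.

The threshold is caused by the shape of the penalty, as the next result shows. Its case $p=1$ is what the argument of [7] proves, and $p=1/2$ corresponds to the range criterion of [5].

**Theorem 2.** *In the setting of Section 2, replace the BSM cost by $\sum_iD_{ii}^p$. The global optima are exactly the perfect separators if $0<p\le1$, or if $1<p\le3/2$ and $R<1/(p-1)$. If $p>1$ and $R\ge2p/((p-1)\ln2)$, no global optimum is separating.*

*Proof.* See Appendix B. ∎

Thus $p=1$ is the largest exponent that works for all source bounds. In the gain update it replaces the proportional leak by a constant decrement, which is still a local rule.

## 5. Numerical Examples

### 5.1. A Binary and a Sparse Source

Let one source equal $\pm6$ with probability $1/72$ each, and $0$ otherwise. Let the other be an independent random sign. Then $\mathbf b=(6,1)$. Separation costs $1297$, while the $45^\circ$ mixture costs $1200.5$.

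For $d=2$, a rotation by $\omega$ with $\sigma=|\sin2\omega|$ has cost
$$\tfrac12\big[(b_1^2+b_2^2+2b_1b_2\sigma)^2+(b_1^2-b_2^2)^2(1-\sigma^2)\big].$$
This is strictly concave in $\sigma$ when $R>1+\sqrt2$. So for $R>\rho$ the only optimum is $\sigma=1$. As $R$ crosses $\rho$, the signal-to-interference ratio of the optimum drops from infinity to $0$ dB.

### 5.2. One Peaky Source Among Eight

Let $\mathbf b=(\rho,1,\dots,1)\in\mathbb R^8$. Define a matrix by $G_{i1}^2=1/8$ for all $i$, and $G_{j,j+1}^2=(8-j)/8$, $G_{j+1,j+1}^2=j/8$ for $j\le7$, with zeros elsewhere. Its rows and columns have unit length, yet
$$\sum_iw_i^4<710<780<\sum_jb_j^4 .$$
This matrix is not orthogonal. It shows that Theorem 1 cannot follow from row and column normalization alone, which is all that the lower bound in [7] uses.

## A. Proof of Theorem 1

We use the identity $\rho^4+1=4\rho^3+6\rho^2+4\rho$ and the values
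$$\rho=5.274510\ldots,\quad\rho^2=27.8204\ldots,\quad\rho^4=773.978\ldots,\quad\lambda:=2\rho(\rho^2-1)=282.929\ldots$$

### A.1. Reduction to Two Crest Factors

Fix an orthogonal $\mathbf G$, and for $\mathbf v\ge0$ put
$$\Psi(\mathbf v)=\sum_i\Big(\sum_j|G_{ij}|v_j^{1/4}\Big)^4-\sum_jv_j .$$
This function is homogeneous of degree one. By the reverse Minkowski inequality [10], it is superadditive and concave. We will prove that
$$\Psi(\mathbf v)\ge0\quad\text{for all }\mathbf v\in\{1,\rho^4\}^d.\tag{4}$$

Given (4), $\Psi$ is nonnegative on every nonnegative multiple of the cube $[1,\rho^4]^d$. Take $v_j=b_j^4$ with $R\le\rho$, so that $\theta\ge0$. The vector $\mathbf v-\theta\mathbf 1$ has smallest entry $(b_{\max}^4-b_{\min}^4)/(\rho^4-1)$, and its largest entry is $\rho^4$ times that. Hence
$$\Psi(\mathbf v)\ge\Psi(\mathbf v-\theta\mathbf 1)+\theta\Psi(\mathbf 1)\ge\theta\Psi(\mathbf 1),$$
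which is (3). Since $\Psi(\mathbf 1)>0$ unless $\mathbf G$ is a signed permutation, (2) and (3) give all three assertions of the theorem.

To prove (4), call column $j$ *heavy* if $v_j=\rho^4$ and *light* if $v_j=1$. For row $i$, let $a_i$ be the $\ell_2$ norm of its heavy entries and $\beta_i$ the $\ell_1$ norm of its light entries. For $a\in[0,1]$ we always write $c=\sqrt{1-a^2}$, and we define
$$F(a,\beta)=(\rho a+\beta)^4-\rho^4a^2-c^2 .$$
The columns have unit length and the $\ell_1$ norm dominates the $\ell_2$ norm. Therefore
$$\Psi(\mathbf v)\ge\sum_iF(a_i,\beta_i).\tag{5}$$
If there are no light columns, every term is $F(1,0)=0$. We assume that there is at least one.

### A.2. Transferring Cost Between Rows

Individual terms of (5) can be negative. As in a discharging argument, we move cost between rows along the light columns. Put
$$f_a(x)=(160ax-100x^2)_+$$
and
$$\psi(a,x)=\begin{cases}\ \ \ \min\{f_a(x),\ \lambda(\tfrac12-x^2)\},&x^2\le\tfrac12,\\[3pt]-\min\{(160ax-100(1-x^2))_+,\ \lambda(x^2-\tfrac12)\},&x^2>\tfrac12.\end{cases}$$

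**Lemma 1 (columns).** *Every light column $j$ satisfies $\sum_i\psi(a_i,|G_{ij}|)\ge0$.*

*Proof.* Write $x_i=|G_{ij}|$. At most one index $k$ has $x_k^2>1/2$, and all other terms are nonnegative. Suppose that such a $k$ exists.

If some $i\ne k$ has $\psi(a_i,x_i)=\lambda(\frac12-x_i^2)$, this term alone compensates for term $k$, because $x_i^2\le1-x_k^2$.

Otherwise $\psi(a_i,x_i)=f_{a_i}(x_i)$ for all $i\ne k$. Let $\mathbf h_i$ be the heavy part of row $i$. Column $j$ is orthogonal to every heavy column, so $\sum_iG_{ij}\mathbf h_i=0$. The triangle inequality gives $a_kx_k\le\sum_{i\ne k}a_ix_i$. Since $\sum_{i\ne k}x_i^2=1-x_k^2$,
$$\sum_{i\ne k}f_{a_i}(x_i)\ge\big(160a_kx_k-100(1-x_k^2)\big)_+\ge-\psi(a_k,x_k).\qquad∎$$

**Lemma 2 (rows).** *If $a,x_1,\dots,x_n\ge0$ and $a^2+\sum_jx_j^2=1$, then*
$$F\Big(a,\sum_jx_j\Big)\ge\sum_j\psi(a,x_j).$$

Summing Lemma 2 over the rows and applying Lemma 1 shows that the right side of (5) is nonnegative, which proves (4). It remains to prove Lemma 2. We reduce it to inequalities in one variable, which we establish first.

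### A.3. Inequalities in One Variable

Using $a^2+c^2=1$ and the identity for $\rho$, we obtain
$$\varphi(a):=F(a,c)=4\rho\,ac\,(a-c)(\rho^2a-c).\tag{6}$$
Let $a_0=5/(8\sqrt2)=0.4419\ldots$. For $0\le a\le0.45$, define
$$m_*=\sqrt{1+0.64a^2}-0.8a,\qquad t_*=\sqrt{c^2-m_*^2}=\sqrt{1.6\,am_*-a^2}.$$
Thus $160am_*=100(1-m_*^2)$. We record three elementary facts.

- For $a\le a_0$, we have $m_*\ge1/\sqrt2\ge1.6a$, and hence $t_*\ge0.8a$.
- For $a\le0.3$, we have $m_*\ge0.76\ge2.5a$, and hence $t_*\ge1.6a$.
- The function $f_a$ is at most $64a^2$, is nonincreasing for $x\ge0.8a$, and vanishes for $x\ge1.6a$.

**Lemma 3.**

- **(a)** *For $a\le1/\sqrt2$, $-\varphi(a)\le160ac-100a^2$. For $a\le0.28$, the same bound holds for $-\frac43\varphi(a)$.*
- **(b)** *For $a\le\sqrt3/2$, $\varphi(a)\ge\lambda(a^2-\frac12)$. For $a\ge\sqrt3/2$, $\varphi(a)\ge160ac$.*
- **(c)** *For $0.68\le a\le\sqrt3/2$, $F(a,\sqrt2c)\ge(64+\lambda/2)a^2$.*
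- **(d)** *For $a\le a_0$, $F(a,m_*+t_*)\ge f_a(t_*)$.*
- **(e)** *For $a_0\le a\le0.68$ and $t=\sqrt{1/2-a^2}$, $F(a,1/\sqrt2+t)\ge f_a(1/\sqrt2)+f_a(t)$.*

*Proof.* **(a)** With $r=a/c\in[0,1]$, the first claim follows from
$$4\rho(1-r)(\rho^2r-1)\le(160-100r)(1+r^2).\tag{7}$$
The right side minus the left side is at least $181-708.1r+746.9r^2-100r^3$. At $r=0.53+\delta$, this is at least $0.6-0.7|\delta|+540\delta^2>0$.

If $a\le0.28$, then $r\le7/24$. On this range the left side of (7) increases and the right side decreases. At $r=7/24$ they are below $106.4$ and above $141.9$, respectively, and $\frac43\cdot106.4<141.9$.

**(b)** If $a\le c$, then $c(\rho^2a-c)\le(\rho^2-1)/2$. So (6) gives
$$-\varphi\le\lambda a(c-a)\le\lambda(c^2-a^2)/2=\lambda(\tfrac12-a^2).$$
If $c\le a\le\sqrt3/2$, then (6) gives $\varphi\ge2\lambda a^2c(a-c)$. This is at least $\lambda(a^2-c^2)/2$, because
$$4a^2c-(a+c)=(a-c)(c^2+2ac-a^2)\ge0 .$$
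If $a\ge\sqrt3/2$, then $4\rho(a-c)(\rho^2a-c)\ge21\cdot0.36\cdot23>160$.

**(c)** Here $1\le2.17a^2$, so
$$\rho^4a^2+c^2+(64+\lambda/2)a^2\le981a^2\le(5.6\sqrt a)^4\le(3.36a+7/3)^4 .$$
It suffices to show that $(\rho-3.36)a+\sqrt2c\ge7/3$. The left side is concave and exceeds $2.338$ at both endpoints.

For (d) and (e) we use the following test. If $P''\le2C$ on $[0,1]$, then $P(y)\ge(1-y)P(0)+yP(1)-Cy(1-y)$. By the Cauchy–Schwarz inequality, $P\ge0$ on $[0,1]$ provided that
$$P(0),P(1)\ge0\quad\text{and}\quad C\le\big(\sqrt{P(0)}+\sqrt{P(1)}\big)^2.\tag{8}$$

**(d)** On $(0,0.45]$ we have $m_*'<0$ and $0<m_*''\le0.64$. Hence
$$(t_*^2)''=1.6(2m_*'+am_*'')-2<-1.5 .$$
Since $t_*\le1$, this gives $t_*''<-0.75$. Thus both $t_*$ and $w(a)=\rho a+m_*+t_*$ are concave. In particular, $w$ dominates the piecewise linear interpolant $\ell$ of the lower bounds $W\le w$ in Table 1.

For $a\le0.3$, we have $f_a(t_*)=0$. On $[0.3,0.45]$, concavity and the endpoint values give $t_*\ge0.53$, so $f_a(t_*)\le(84.8a-28.09)_+$. Consequently $f_a(t_*)\le\pi(a)$, where $\pi$ is the piecewise linear function with the values in Table 1. It suffices to show that
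$$P=\ell^4-1-773a^2-\pi(a)\ge0 .$$

Parametrize an interval of the table by $y\in[0,1]$. Let $\Delta a$ and $\Delta W$ be its increments, and let $W_1$ be the value of $W$ at its right end. Then $P''\le2C$ whenever $C\ge6W_1^2(\Delta W)^2-773(\Delta a)^2$. Condition (8) holds on all seven intervals.

**Table 1.** The entries for $P$ are rounded down. Each $C$ refers to the interval ending at its column.

| $a$ | 0 | 0.05 | 0.10 | 0.20 | 0.25 | 0.30 | 0.35 | 0.45 |
|---|---|---|---|---|---|---|---|---|
| $W$ | 1 | 1.4972 | 1.8217 | 2.3901 | 2.6536 | 2.9078 | 3.1542 | 3.6272 |
| $\pi$ | 0 | 0 | 0 | 0 | 0 | 0 | 1.6 | 10.1 |
| $P$ | 0 | 2.09 | 2.28 | 0.71 | 0.27 | 0.92 | 1.68 | 5.46 |
| $C$ | | 1.4 | 0.2 | 3.4 | 1.1 | 1.4 | 1.7 | 10 |

**(e)** Put $\beta=1/\sqrt2+t$ and $w=\rho a+\beta$, which is concave in $a$. Since $t\le1/\sqrt2\le1.6a$, the right side of (e) equals $160a\beta-100c^2$. As $\rho^4+99-160\rho<30$, the difference of the two sides is at least
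$$w^4-160aw-30a^2+99 .$$
This expression increases with $w$ for $w\ge3.5$ and $a\le0.68$. We may therefore replace $w$ by the interpolant of the lower bounds $W$ in Table 2. Call the result $P$. Now $P''\le2C$ whenever $C\ge6W_1^2(\Delta W)^2-160\,\Delta a\,\Delta W$, and (8) holds on all three intervals. ∎

**Table 2.** The conventions are those of Table 1.

| $a$ | 0.44 | 0.52 | 0.60 | 0.68 |
|---|---|---|---|---|
| $W$ | 3.5814 | 3.9290 | 4.2459 | 4.4876 |
| $P$ | 5.57 | 2.29 | 5.59 | 2.43 |
| $C$ | | 6.8 | 6.9 | 4.0 |

### A.4. Proof of Lemma 2

Fix $a$, let $m=x_1$ be the largest of the $x_j$, and put
$$E=F\Big(a,\sum_jx_j\Big)-\sum_{j\ge2}f_a(x_j).$$
For $j\ge2$ we have $x_j^2\le1/2$, so $\psi(a,x_j)\le f_a(x_j)$. It therefore suffices to prove that $E\ge\psi(a,m)$.

**Step 1: merging entries.** For $K\ge160a$, the function
$$h_K(u)=K\sqrt u-f_a(\sqrt u)=\min\{K\sqrt u,\ (K-160a)\sqrt u+100u\}$$
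is concave and vanishes at $0$.

Let $\mu\ge0$. Let $(\xi_j)$ and $(\eta_j)$ be nonnegative lists, padded with zeros, such that $(\xi_j^2)$ is majorized by $(\eta_j^2)$. Suppose that $K=4(\rho a+\mu+\sum\eta_j)^3$ is at least $160a$. The tangent line bound for the fourth power and the majorization inequality $\sum h_K(\xi_j^2)\ge\sum h_K(\eta_j^2)$ [10] give
$$F\Big(a,\mu+\sum\xi_j\Big)-\sum f_a(\xi_j)\ \ge\ F\Big(a,\mu+\sum\eta_j\Big)-\sum f_a(\eta_j).\tag{9}$$
The condition on $K$ holds in each of the following two situations.

*(i) $F(a,\mu+\sum\eta_j)\ge0$.* Put $w_0=(1+(\rho^4-1)a^2)^{1/4}$ and $K_0=4w_0^3$. Then $K\ge K_0$. For every $a$, the AM–GM inequality gives
$$K_0\ge4\cdot3^{3/4}\sqrt{(\rho^4-1)/2}\;a\ge160a .$$

*(ii) $a\ge0.28$ and $\mu+\sum\eta_j\ge c$.* On $[0.28,1]$, concavity gives $c\ge\frac43(1-a)$, so $\rho a+c\ge\frac43+3.94a$. The ratio $(\frac43+3.94a)^3/a$ increases on this interval and exceeds $50$ at its left end. Thus
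$$w\ge2.4\quad\text{and}\quad w^3\ge50a\qquad\text{whenever }a\ge0.28\text{ and }w\ge\rho a+c.\tag{10}$$

**Step 2: rows with two light entries.** For $0\le u\le c^2/2$, define
$$e(u)=F\big(a,\sqrt{c^2-u}+\sqrt u\big)-f_a(\sqrt u).$$
If $a\ge0.28$ and $m^2\ge c^2/2$, then (9) with $\mu=m$ merges $x_2,\dots,x_n$ into one entry and gives
$$E\ge e(c^2-m^2).\tag{11}$$

For $a\ge0.28$, the function $e$ is concave. To see this, put $t=\sqrt u$, $q=\sqrt{c^2-u}\ge t$ and $w=\rho a+q+t$. Up to an additive constant, $e$ is the minimum of $w^4$ and $w^4-160at+100u$. The derivatives in $u$ satisfy $w'=(1-t/q)/(2t)$ and $w''\le-1/(4t^3)$. The second derivative of either branch, multiplied by $t^3$, is therefore at most
$$3w^2\,t(1-t/q)^2-w^3+40a\ \le\ \tfrac49w^2-w^3+40a\ \le\ -\tfrac45w^3+40a\ \le\ 0 .$$
Here we used $t(1-t/q)^2\le4q/27$ and (10).

We need three lower bounds on $e$. For $a\le1/\sqrt2$, write $u_1=\frac12-a^2$.

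First, let $a\le a_0$. On $[t_*^2,u_1]$, the sum $\sqrt{c^2-u}+\sqrt u$ increases and $f_a(\sqrt u)$ does not. Lemma 3(d) gives
$$e(u)\ge0\qquad(a\le a_0,\ \ t_*^2\le u\le u_1).\tag{12}$$

Second, $f_a(1/\sqrt2)=0$ for $a\le a_0$. So (12) and Lemma 3(e) give
$$e(u_1)\ge f_a(1/\sqrt2)\qquad(a\le0.68).\tag{13}$$

Third, we have
$$e(u)\ge\lambda\big(a^2+u-\tfrac12\big)\qquad(0.68\le a\le\sqrt3/2,\ \ 0\le u\le c^2/2).\tag{14}$$
Indeed, this holds at $u=0$ by Lemma 3(b), at $u=c^2/2$ by Lemma 3(c) and $f_a\le64a^2$, and in between by concavity.

In particular, (13) and (14) show that $e(u_1)\ge0$ for all $a\le1/\sqrt2$.

**Step 3: the case $m^2\le1/2$.** In each of the following three cases we apply (9) to the whole list, with $\mu=0$, and obtain $E\ge f_a(m)\ge\psi(a,m)$.

- If $a\le0.68$, then $(x_j^2)$ is majorized by $(\frac12,u_1)$. Use (13).
- If $a\ge\sqrt3/2$, then $(x_j^2)$ is majorized by $(c^2)$. Use Lemma 3(b).
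- If $0.68\le a\le\sqrt3/2$ and $m^2\le c^2/2$, then $(x_j^2)$ is majorized by $(c^2/2,c^2/2)$. Use Lemma 3(c) and $2f_a\le128a^2$.

In all three cases, (i) justifies the use of (9). In the remaining case, $0.68\le a\le\sqrt3/2$ and $m^2\ge c^2/2$. Then (11) and (14) give $E\ge\lambda(\frac12-m^2)\ge\psi(a,m)$.

**Step 4: the case $m^2>1/2$.** Now $a<1/\sqrt2$ and $u=c^2-m^2\in[0,u_1]$. Define the concave function
$$z(u)=160a\sqrt{c^2-u}-100(a^2+u).$$
The claim $E\ge\psi(a,m)$ consists of the two inequalities
$$E\ge-z(u)_+\qquad\text{and}\qquad E\ge-\lambda(u_1-u).\tag{15}$$

*Suppose that $a\ge0.28$.* By (11), we may replace $E$ by the concave function $e(u)$. The second inequality holds at $u=0$ by Lemma 3(b), and at $u=u_1$ by Step 2. Hence it holds throughout.

For the first inequality, let $\bar u=t_*^2$ if $a\le a_0$, and $\bar u=u_1$ otherwise. Both $e(\bar u)$ and $z(\bar u)$ are nonnegative, and $e(0)+z(0)\ge0$ by Lemma 3(a). By concavity, $e+z\ge0$ on $[0,\bar u]$. Any remaining $u$ is covered by (12).

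*Suppose that $a<0.28$.* Then $160am\le50$, so $z(u)_+\le100(m^2-\frac12)\le\lambda(u_1-u)$. Only the first inequality in (15) needs proof. The tangent line at $w_0$ and the subadditivity of $h_{K_0}$ give
$$E\ge\tilde e(u):=K_0\big(\rho a+\sqrt{c^2-u}-w_0\big)+h_{K_0}(u),$$
and $\tilde e$ is concave.

For $t_*^2\le u\le u_1$, we have $f_a(\sqrt u)=0$. Lemma 3(d) also gives
$$\rho a+\sqrt{c^2-u}+\sqrt u\ge\rho a+m_*+t_*\ge w_0 .$$
So $\tilde e(u)\ge0$ on this interval. Since $z(t_*^2)=0$, concavity reduces the interval $[0,t_*^2]$ to the single inequality $\tilde e(0)+z(0)\ge0$.

Put $\gamma=(\rho a+c)/w_0$. If $\gamma\ge1$, both $\tilde e(0)$ and $z(0)$ are nonnegative, so assume $\gamma<1$. By the AM–GM inequality, $\rho^2<28$ and $c\ge0.96$,
$$(\rho a+c)^4\ge c^4+14\rho^2a^2c^2\ge\tfrac12c^2w_0^4\ge0.46\,w_0^4 .$$
Hence $\gamma\ge0.82$ and $(1+\gamma)(1+\gamma^2)\ge3$. Lemma 3(a) now yields
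$$-\tilde e(0)=4w_0^4(1-\gamma)=\frac{-4\varphi(a)}{(1+\gamma)(1+\gamma^2)}\le-\tfrac43\varphi(a)\le z(0).$$
This proves Lemma 2, and with it Theorem 1. ∎

## B. Proof of Theorem 2

By (1), the problem is to minimize $\sum_iw_i(\mathbf G)^{2p}$.

For $0<p\le1$, Jensen's inequality gives
$$w_i^{2p}\ge\Big(\sum_jG_{ij}^2b_j^2\Big)^p\ge\sum_jG_{ij}^2b_j^{2p}.$$
The first step is strict unless row $i$ has a single nonzero entry. Summing over $i$ proves the claim.

For $1<p\le3/2$, put $r=1/(p-1)$. Let $0<a\le1$ and $w=ra+c\ge1$. Bernoulli's inequality and $1-a\le c$ give
$$(r/w)^{2p-2}\le a^{-(2p-2)}\le1+\frac{2c}{ra}.$$
Therefore
$$r^{2p}a^2+c^2\le w^{2p-2}\big(r^2a^2+2rac+c^2\big)=w^{2p},$$
which also holds at $a=0$. Summing over the rows proves the analogue of (4) for crest factors in $\{1,r\}$. The argument of Section A.1, with $2p$ and $r$ in place of $4$ and $\rho$, then gives the claim for $R<r$.

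Finally, let $p>1$ and $R\ge2p/((p-1)\ln2)$. Then $(1+1/R)^{2p}<2^{p-1}$, so $2^{1-p}(R+1)^{2p}<R^{2p}$. The $45^\circ$ rotation of Section 3 therefore costs less than every separating point. ∎
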